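\documentclass[11pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\supp}{supp}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\Z{\mathbb{Z}}
\def\K{\mathsf{C}}
\def\EE{\mathcal{E}}
\def\Rel{\mathcal{S}}
\def\e{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The cost of a long linear dependency in a random matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A$ be a uniformly random $n\times n$ matrix with entries in $\{0,1\}$. The probability that $A$ is singular although every $s$ rows and every $s$ columns are independent equals
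\[
 s^{-(1/2+o(1))n},\qquad s\to\infty,\quad s\le cn .
\]
For corank $k\le n^c$ and $s\ge n^{1/4}$, the corresponding probability is at most $s^{-c'kn}$. We use these bounds to find the exact minimal rank of the $m\times m$ submatrices of a random $m\times n$ matrix, and to prove Vu's conjecture on the resilience of the rank. The same method shows that the exponent in Siegel's lemma is sharp for a random system with any sublinear number of excess unknowns.
\end{abstract}

\maketitle

\section{Introduction}

Let $A$ be an $n\times n$ matrix whose entries are independent and uniform in $\{0,1\}$. Koml\'os \cite{Kom} proved that $A$ is invertible with probability $1-o(1)$, and Kahn, Koml\'os and Szemer\'edi \cite{KKS} made the error exponentially small. Tikhomirov \cite{Tik} found the correct rate $(1/2+o(1))^n$, and Hu, Song and Wu \cite{HSW} recently obtained the exact asymptotics.

For higher corank, Rudelson \cite{Rud} proved the large deviation inequality
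\begin{equation}\label{eq:Rud}
 \P(\rank A\le n-k)\le e^{-ckn},\qquad k\le c\sqrt n,
\end{equation}
and Hunter, Kwan, Sauermann and Sawhney \cite{HKSS} extended it to all $k$. The sharp rate $(1/2+o(1))^{kn}$ was found by Jain, Sah and Sawhney \cite{JSS} for fixed $k$, and by Song and Wang \cite{SW} for $k=o(\sqrt{\log n})$.

These rates are attained by zero or repeated rows. Dependencies involving many rows should be far less likely. As pointed out in \cite{Rud}, a vector such as $(1,\dots,1)$ lies in the kernel of a random sign matrix with probability about $(c/\sqrt n)^n$. We ask whether any long dependency is substantially cheaper than that one.

Call a nonzero vector \emph{$s$-sparse} if it has at most $s$ nonzero coordinates, and set
\[
 \EE(k,s)=\{\rank A\le n-k,\text{ and neither $A$ nor $A^\top$ has an $s$-sparse null vector}\}.
\]
A conjecture of Arratia and DeSalvo \cite[Conjecture 2]{AD}, which extends a prediction in \cite{KKS}, amounts to saying that $\P(\EE(1,s))\le r^n$ for any given $r>0$ once $s$ is large enough. As far as we know, no published bound has a base smaller than $1/2$. The obstacle is that the usual proofs gain all their probability from one row per dependency, and a row takes only $2^n$ values. Our first theorem determines the true rate.

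\begin{theorem}\label{thm:one}
There is $c_0>0$ such that for every $\delta>0$, all sufficiently large $s$ and $n$ with $s\le c_0n$ satisfy
\[
 s^{-(1/2+\delta)n}\le\P(\EE(1,s))\le s^{-(1/2-\delta)n}.
\]
\end{theorem}

For growing corank, the absence of sparse null vectors changes the speed in \eqref{eq:Rud} from $kn$ to at least $kn\log n$.

\begin{theorem}\label{thm:k}
For every $\delta>0$ there is $c>0$ such that for large $n$, all $1\le k\le n^c$ and all $n^{1/4}\le s\le n$,
\[
 \P(\EE(k,s))\le s^{-(1/2-\delta)\lceil k/3\rceil n}.
\]
\end{theorem}

\begin{remark}
We expect that $\lceil k/3\rceil$ can be replaced by $k$, but we do not prove this. The loss comes from treating the short left null vectors, the short right null vectors and the long null vectors separately.
\end{remark}

The proof of \eqref{eq:Rud} rests on showing that a large part of the kernel of a random $(n-k)\times n$ matrix has no arithmetic structure below the scale $\exp(cn/k)$. In the other direction, Siegel's lemma (see \cite{BV}) provides an integer null vector of length about $n^{n/2k}$. For $k=1$, Alon and Vu \cite{AV} constructed matrices that have no much shorter one. We show that almost all matrices are extremal in this sense.

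\begin{theorem}\label{thm:Siegel}
Let $1\le k=o(n)$, and let $B$ be a uniformly random $(n-k)\times n$ matrix with entries in $\{0,1\}$. With probability $1-o(1)$, the shortest nonzero $x\in\Z^n$ with $Bx=0$ has length
\[
 n^{(1/2+o(1))\,n/k}.
\]
\end{theorem}

Inequality \eqref{eq:Rud} was motivated by Quantitative Group Testing. Feige and Lellouche \cite{FL} reduce this problem to selecting $m$ columns of a random $m\times n$ matrix and then searching through $2^k$ candidates, where $k$ is the corank of the selected submatrix. The selection depends on the matrix, so one needs the largest corank over all choices. It is shown in \cite{Rud} that this corank is $O(\log n)$, and that the order is correct when $n\ge m^2$. Even the sharp rate $2^{-km}$ is too weak to give its exact value by a union bound. Theorem \ref{thm:k} does give it. Here and below, logarithms are to base $2$.

\begin{corollary}\label{cor:FL}
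There is $c>0$ with the following property. Fix $\eta\in(0,1)$, let $m\le n\le\exp(m^c)$, and let $A$ be a uniformly random $m\times n$ matrix with entries in $\{0,1\}$. With probability $1-o(1)$ as $m\to\infty$,
\[
 \Big\lfloor\log\frac n{(1+\eta)m}\Big\rfloor\le m-\min_{|S|=m}\rank(A|_S)\le\Big\lfloor\log\frac n{(1-\eta)m}\Big\rfloor ,
\]
where $A|_S$ is the submatrix with column set $S$.
\end{corollary}

So the minimal rank is $m-\lfloor\log(n/m)\rfloor$ unless $n/m$ is close to a power of two.

The last application needs the exact exponent $1/2$. It was conjectured by Vu \cite{Vu}, and Ferber, Luh and McKinley \cite{FLM} proved an analogue for rectangular matrices.

\begin{corollary}\label{cor:res}
With probability $1-o(1)$, the least number of sign changes that make a uniformly random $n\times n$ matrix with entries $\pm1$ singular is $(1/2+o(1))n$.
\end{corollary}

\section{Notation and the outline of the proof}

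\subsection{Notation}
We fix a rational $\e\in(0,0.01]$ and assume that $n$ is large in terms of $\e$. Constants $c,C$ and implied constants may depend on $\e$. Powers of $n$ that serve as cardinalities are rounded down. Random matrices have independent uniform $\{0,1\}$ entries unless stated otherwise. We write $|x|$ for the Euclidean norm and put
\[
 D=n^{n/2}.
\]

The \emph{height} $\hgt(\Lambda)$ of a lattice $\Lambda$ is its covolume in its own span, with $\hgt(\{0\})=1$. Its successive minima are $\lambda_1\le\lambda_2\le\cdots$, and $\Lambda^*$ is the lattice of integer valued functionals on $\Lambda$. A sublattice is \emph{primitive} if it contains all points of the ambient lattice that lie in its span. The \emph{integer kernel} of a matrix is the lattice of its integer null vectors. By Hadamard's inequality, the integer kernel of a $\{0,1\}$ matrix with $n$ columns has height at most $D$.

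For a lattice or a subspace $K\subset\R^n$, let
\[
 \rho(K)=\max_y\P(X\in y+K^\perp),\qquad X\text{ uniform in }\{0,1\}^n .
\]

\subsection{Outline of the proof}
We divide the lattices in the kernel according to their height. Those of height at most $\exp(n^{1-c})$ are handled in Section \ref{sec:small} by a union bound. We encode such a lattice so that almost every coordinate saves a factor close to $\sqrt s$ in each dimension.

This cannot work for all heights, since $\rho(K)\ge2^{-n}$ always. Instead we delete a few rows of $A$, and consider the integer kernel $\Lambda$ of the remaining matrix together with the coordinate functionals $e_j\in\Lambda^*$. Each $e_j$ has about $\hgt(\Lambda)$ possible values, which is typically much more than $2^n$. In Section \ref{sec:compl} we show that $n^{0.66}$ of these functionals carry almost as much information as if they were independent and uniform. The idea is that a row is a sum of coordinate vectors. Either the functional given by a row is noticeably more complex than $e_j$, or these functionals have small doubling, and then they already fill $\Lambda^*$. The first alternative makes a certain bounded potential increase with the size of the matrix, so it cannot persist.

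In Section \ref{sec:large} we suppose that long dependencies are too frequent. Then the deleted rows can be modified in many ways, on a small set of columns, while keeping such a dependency. Each modification imposes a new equation on the functionals $e_j$. A count of lattice points shows that each equation removes about $\log D$ bits of information, whereas finding the modification costs only $\log(1/\P)$ bits. Comparison with Section \ref{sec:compl} gives $\P\le D^{-1+o(1)}$.

The results of the introduction are deduced in Section \ref{sec:rank}. We measure information by Kolmogorov complexity, because this allows us to argue with one matrix at a time.

\section{Preliminary results}

\subsection{Subspaces and the discrete cube}
The first part of the next lemma is due to Odlyzko \cite{Odl}. For the second, compare \cite[(3.4)]{HSW}.

\begin{lemma}\label{lem:Odl}
Let $t\le n$. An $l$-dimensional affine subspace over any field contains at most $2^l$ points of $\{0,1\}^t$. At most $2^l$ points of $\{0,1\}^t$ lie within distance $n^{-2}$ of an $l$-dimensional subspace of $\R^t$.
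\end{lemma}

\begin{proof}
Some $l$ coordinates determine the others on the subspace. In the real case, choose them by a minor of maximal absolute value. Then the other coordinates are combinations of them with coefficients in $[-1,1]$. Two nearby cube points that agree on these $l$ coordinates therefore coincide.
\end{proof}

A null vector with a minimal support of size $t$ is determined, up to scaling, by this support and by $t-1$ rows restricted to it. Hence there is a set $\mathcal V_s\subset\R^n$ of $s$-sparse vectors with
\begin{equation}\label{eq:Vs}
 |\mathcal V_s|\le n^s2^{s^2}
\end{equation}
such that every $\{0,1\}$ matrix with an $s$-sparse null vector has a null vector in $\mathcal V_s$.

We also use the following comparison inequality.

\begin{lemma}[{\cite[Proposition 2.1]{HKSS}}]\label{lem:HKSS}
There are absolute constants $\gamma<1$ and $j_*$ with the following property. Let $X$ be uniform in $\{\pm1\}^t$. Let $Y\in\{0,\pm1\}^t$ have independent coordinates that equal $1$ and $-1$ with probability $1/32$ each. If $V\subset\Q^t$ is a subspace of codimension $j\ge j_*$, then
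\[
 \sup_y\P(X+y\in V)\le\gamma^j\,\P(Y\in V).
\]
\end{lemma}

\subsection{Lattice points}
A lattice $\Lambda$ of rank $d$ has a basis with $\prod_i|b_i|\le d^d\hgt(\Lambda)$, see \cite{LLS}. We call such a basis \emph{reduced}. In particular, $\prod_i\lambda_i\le d^d\hgt(\Lambda)$.

By \cite{Henk}, the ball of radius $R$ centered at the origin contains at most $2^{d}\prod_i(1+2R/\lambda_i)$ points of $\Lambda$. Consequently, a ball of radius $R$ with any center contains at most
\begin{equation}\label{eq:Henk}
 10^d\prod_{\lambda_i\le R}R/\lambda_i
\end{equation}
points of $\Lambda$.

\begin{lemma}\label{lem:dual}
Let $K$ be a primitive sublattice of a lattice $\Lambda$ of rank $d$, and let $R\ge1$.
\begin{enumerate}[(a)]
\item If $K$ is the common kernel of elements of $\Lambda^*$ of norm at most $R$, then $\hgt(K)\le R^d\hgt(\Lambda)$.
\item The number of elements of $\Lambda^*$ of norm at most $R$ with a prescribed restriction to $K$ is at most
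\[
 (10R)^d\,\hgt(\Lambda)\Big/\min_{K\subset\Lambda'\subset\Lambda}\hgt(\Lambda').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The annihilator in $\Lambda^*$ of a primitive sublattice $\Lambda'$ has height $\hgt(\Lambda')/\hgt(\Lambda)$. Together with Hadamard's inequality, this gives (a).

For (b), apply \eqref{eq:Henk} to the annihilator of $K$. The product of its minima that do not exceed $R$ is at least the height of one of its primitive sublattices. That sublattice is the annihilator of some $\Lambda'\supset K$.
\end{proof}

\subsection{Kolmogorov complexity}
Let $\K(x\mid y)$ be the length of a shortest program that outputs $x$ given $y$ and $n$. All our objects have encodings of length $n^{O(1)}$. We use the following standard facts, see \cite{LV}.
\begin{itemize}
\item Fewer than $2^{t+1}$ objects satisfy $\K(x\mid y)\le t$, and they can be enumerated from $y$ and $t$. Conversely, if $x$ belongs to a set of size at most $2^t$ that can be enumerated from $y$ and $O(\log n)$ further bits, then $\K(x\mid y)\le t+O(\log n)$.
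\item Computable maps and additional conditioning do not increase complexity, up to $O(\log n)$.
\item The chain rule holds: $\K(x,z\mid y)=\K(x\mid y)+\K(z\mid x,y)+O(\log n)$.
\end{itemize}

The \emph{deficiency} of a $\{0,1\}$ matrix is its number of entries minus its complexity. A random matrix has deficiency at least $\Delta$ with probability at most $2^{1-\Delta}$.

If $\omega$ is uniform on a simply described finite set, then every fixed $x$ satisfies
\begin{equation}\label{eq:omega}
 \E\,\K(x\mid\omega)\ge\K(x)-O(\log n).
\end{equation}
Indeed, the objects that satisfy $\K(x\mid\omega)\le t$ for a proportion at least $n^{-C}$ of all $\omega$ form an enumerable set of size at most $n^C2^{t+1}$.

For rational vectors $U,V,T$ we have, up to $O(\log n)$ and under any conditioning,
\begin{align}
 \K(U+V)&\le\K(U)+\K(V)-\K(U\mid U+V),\label{eq:R1}\\
 \K(U+V+T)&\le\K(U+V)+\K(V+T)+\K(U)+\K(T)-\K(U,V,T).\label{eq:R2}
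\end{align}
The first follows from the chain rule. For the second, note that each of the pairs $(U+V,T)$ and $(U,V+T)$ determines $U+V+T$, and together they determine $(U,V,T)$. These are forms of the inequalities of Ruzsa and of Kaimanovich and Vershik, see \cite{KV,Tao}.

\section{Lattices of small height}\label{sec:small}

The proof below combines the idea of \cite{KKS} of specifying a subspace by random cube points with a greedy selection of coordinates in the spirit of Tao and Vu \cite{TV}.

\begin{proposition}\label{prop:small}
Let $1\le k\le n^\e$ and $n^{1/4}\le s\le n$. Let $\mathcal K$ be the family of primitive lattices $K\subset\Z^n$ of rank $k$ that contain no $s$-sparse vector and satisfy $\log\hgt(K)\le n^{1-\e/3}$. Then every $K\in\mathcal K$ has $\rho(K)\ge n^{-3k}/\hgt(K)$, and
\[
 \sum_{K\in\mathcal K}\rho(K)^n\le\Big(\frac{n^{3\e}}{\sqrt s}\Big)^{kn}.
\]
\end{proposition}

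\begin{proof}
Write a reduced basis of $K$ as the columns of a matrix with rows $\varphi_1,\dots,\varphi_n\in\Z^k$, and put $\varphi(x)=\sum x_i\varphi_i$. All values of $\varphi$ on $\{0,1\}^n$ lie in a box that can be described by $O(k\log n)$ bits and has at most $n^{3k}\hgt(K)\le2^h$ points, where $h=2n^{1-\e/3}$. This proves the lower bound on $\rho=\rho(K)$.

We will encode $K$ by at most
\begin{equation}\label{eq:bits}
 n\log(1/\rho)-kn\log(\sqrt s\,n^{-2\e})+O(kn)
\end{equation}
bits. The proposition then follows by summing over dyadic ranges of $\rho$.

\emph{Step 1: choosing a small set of coordinates.} For $T\subset[n]$, let $\rho_T\ge\rho$ be the largest atom of $\varphi(X)$ for $X$ uniform in $\{0,1\}^T$. Put
\[
 u(t)=\max_{|T|\ge t}\log(\rho_T/\rho)\in[0,h].
\]
Start from a power of $32$ between $n/(32\log n)$ and $n/\log n$, and divide it by $32$ repeatedly. Within $5/\e$ steps we reach a number $t$ such that $u=u(t)$ and $u'=u(t/32)$ satisfy
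\[
 u'+1\le n^{\e/4}(u+1).
\]
Fix $T$ with $|T|=t$ and $\rho_T=2^u\rho$.

Let $Y\in\{0,\pm1\}^T$ have independent symmetric coordinates, each nonzero with probability at least $1/16$. Conditioning on its support gives
\begin{equation}\label{eq:lazy}
 \P(\varphi(Y)=0)\le2^{u'}\rho+e^{-ct}\le2^{u'+1}\rho .
\end{equation}

\emph{Step 2: encoding the coordinates in $T$.} Let $\Omega\subset\{0,1\}^T$ be a largest fiber of $\varphi$. The affine hull of any part of $\Omega$ is parallel to a subspace on which $\varphi$ vanishes. By Lemma \ref{lem:HKSS} and \eqref{eq:lazy}, there is $j=O(u'+1)$ such that no affine subspace of codimension at least $j$ contains half of $\Omega$.

It follows that $t-j+1$ independent uniform points of $\{0,1\}^T$ lie in $\Omega$ and are affinely independent with probability at least $(\rho_T/2)^{t+1}$. A given affinely independent tuple lies in a single fiber for at most $2^{jh}$ sequences $(\varphi_i)_{i\in T}$ with values in our box. By double counting, $T$ and $(\varphi_i)_{i\in T}$ can be encoded by
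\[
 t\log(1/\rho)-ut+O((u'+1)h)+O(n)
\]
bits.

\emph{Step 3: encoding the other coordinates.} For $S\supset T$, let $f_S$ be the distribution of $\sum_{i\in S}y_i\varphi_i$, where the independent $y_i$ equal $\pm1$ with probability $1/8$ each and $0$ otherwise. Its Fourier transform is
\[
 F_S(\theta)=\prod_{i\in S}\big(1-\tfrac12\sin^2\pi\langle\theta,\varphi_i\rangle\big).
\]
Since $|\cos x|\le1-\frac12\sin^2x$, we have $\rho\le f_S(0)\le f_T(0)\le2^{u'+1}\rho$. Define
\[
 \psi_S(g)=1-\frac{f_S(g)}{f_S(0)}=\frac{\int2\sin^2(\pi\langle\theta,g\rangle)F_S(\theta)\,d\theta}{\int F_S(\theta)\,d\theta},
 \qquad P_\eta=\{g\in\Z^k:\psi_S(g)\le\eta\}.
\]
Then $\sqrt{\psi_S}$ is subadditive, $|P_{1/2}|\le2/\rho$, and
\[
 f_{S\cup\{i\}}(0)=f_S(0)\big(1-\psi_S(\varphi_i)/4\big)\qquad(i\notin S).
\]

Let $\eta\le1/2$ be a parameter. Starting from $S=T$, add to $S$ an index $i$ with $\psi_S(\varphi_i)>\eta$ for as long as there is one. There are at most $4(u'+1)/\eta$ steps, and only $O(u'+1)$ of them have $\psi_S(\varphi_i)>1/2$. At those steps we encode $\varphi_i$ by $h$ bits. At the other steps we encode it as an element of the current set $P_{1/2}$. When the process stops, we encode each remaining $\varphi_i$ as an element of the final set $P_\eta$.

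For both choices of $\eta$ below there are at most $n/\log n$ steps, so the indices cost $O(n)$ bits. Also $(u'+1)h=o((u+1)t)$. The total length is therefore at most
\begin{equation}\label{eq:total}
 n\log(1/\rho)-ut/2-(n-|S|)\log\frac{2/\rho}{|P_\eta|}+O(n).
\end{equation}

If $u\ge k\log^3n$, take $\eta=1/2$. Then $ut/2\ge kn\log n$, and \eqref{eq:bits} follows.

Otherwise take $\eta=32(u'+1)(\log n)/s$, so that $\eta\le kn^{\e/3}/s$. For $x\in[0,1]$ we have $1-x/4\ge e^{x/8}(1-x/2)$. Jensen's inequality and \eqref{eq:lazy} give
\[
 \rho\exp\Big(\frac1{16}\sum_{i\in S}\psi_S(\varphi_i)\Big)\le\int\prod_{i\in T}\big(1-\tfrac14\sin^2\pi\langle\theta,\varphi_i\rangle\big)\,d\theta\le2^{u'+1}\rho .
\]
So all but at most $s$ of the vectors $\varphi_1,\dots,\varphi_n$ lie in $P_\eta$. As $K$ has no $s$-sparse vector, $P_\eta$ spans $\R^k$.

Choose $g_1,\dots,g_k\in P_\eta$ with the largest absolute determinant. Every point of $P_\eta$ has coordinates in $[-1,1]$ in this basis. Put $Q=\lfloor1/(8k\sqrt\eta)\rfloor\ge\sqrt s\,n^{-2\e}$. The translates $P_\eta+3\sum a_ig_i$ with integers $0\le a_i<Q$ are disjoint, and they lie in $P_{1/2}$ by subadditivity. Hence $|P_\eta|\le2Q^{-k}/\rho$. Since $|S|\le2n/\log n$, \eqref{eq:total} again gives \eqref{eq:bits}.
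\end{proof}

\section{The complexity of the kernel}\label{sec:compl}

In this section
\[
 w=n^{0.52},\quad j_0=n^{0.55},\quad f=n^{0.6},\quad M_1=n^{0.62},\quad M=n^{0.66},\quad M_2=n^{0.7}.
\]

\begin{proposition}\label{prop:compl}
Let $m\le n^{1/2}$, and let $N$ be an $(n-m)\times n$ matrix with entries in $\{0,1\}$ and deficiency at most $n^{1.02}$. Then one can append $f$ columns with entries in $\{0,1\}$ to $N$, and choose a set $I\subset[n]$ of size $M$, so that the following holds. The integer kernel $\Lambda$ of the enlarged matrix has rank $m+f$, and the coordinate functionals $e_j\in\Lambda^*$, recorded by their values on any reduced basis, satisfy
\[
 \K\big((e_j)_{j\in I}\big)\ge M\big(\log\hgt(\Lambda)-n^{0.98}\big).
\]
\end{proposition}

The matrix $N$ is fixed for the rest of the section.

\subsection{States}
Order the rows and the columns of $N$ at random, and border $N$ with $f$ random \emph{extra} rows and $f$ random \emph{extra} columns. Let $\omega$ denote all this randomness.

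A \emph{state} is a quadruple $z=(p,p',q,q')$ of integers, each at least $n-2M_2$, with
\[
 \max(p,q)\le\min(p',q'),\qquad p'\le n-m,\qquad q'\le n .
\]
The first $p$ rows are called \emph{hidden}. The rows $p+1,\dots,p'$ and the extra rows are called \emph{marked}. Hidden and marked columns are defined in the same way from $q$ and $q'$. Let $C_z$ be the set of hidden and marked columns. We restrict all rows to $C_z$.

The \emph{marks} of $z$ are the marked rows and the unit vectors of the marked columns. Let $\Rel(z)$ be the space of rational linear relations that hold among the marks modulo the span of the hidden rows.

This object is symmetric in rows and columns. To see this, let $B$ be the matrix formed by the hidden and marked rows and columns. Up to signs, $\Rel(z)$ is obtained from $\{(x,B^\top x)\}$ by requiring the coordinates of the hidden columns to vanish and forgetting those of the hidden rows. Its orthogonal complement is obtained from $\{(-By,y)\}$ by the same operations with the roles exchanged. Thus $\Rel(z)$ and its analogue for the transposed matrix determine each other, and every statement below has a transposed version.

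Call $\omega$ \emph{regular} if the following holds for every state, and also after transposition: the hidden and marked rows, restricted to the hidden columns, generate $\Z^q$ and form a matrix whose $q$ singular values are all at least $n^{-7}$.

\begin{lemma}\label{lem:regular}
The probability that $\omega$ is not regular is at most $2^{-\sqrt n}$.
\end{lemma}

\begin{proof}
We first show that every square submatrix of $N$ has nullity at most $j_0$ over $\Q$ and modulo every prime, and has at most $j_0$ singular values below $n^{-3}$.

If this fails, some $j_0+1$ columns of the submatrix lie in the span of its other columns, or within distance $n^{-2}$ of that span. In the case of singular values, choose these columns by a maximal minor of a basis of a $(j_0+1)$-dimensional subspace on which the submatrix has norm below $n^{-3}$. Primes larger than $D$ behave like $\Q$. By Lemma \ref{lem:Odl}, a random matrix has such a submatrix with probability at most $8^n\cdot 2D\cdot2^{-j_0^2}$. The property is decidable, so every matrix that has it has deficiency larger than $n^{1.02}$.

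Now fix a state and the orderings. Over any field, an extra row lowers a positive nullity with probability at least $1/2$. So with probability $1-e^{-cf}$, half of the extra rows produce a nonzero $q\times q$ minor. This minor has at most $n^2$ prime divisors. With probability $1-n^2e^{-cf}$, the other half gives full rank modulo each of them. Then the rows generate $\Z^q$. (This way of treating all primes at once is used in \cite{NW}.)

Let $E\subset\R^q$ be a subspace of dimension at most $j_0$ such that the original rows map every $x$ to a vector of length at least $n^{-3}\operatorname{dist}(x,E)$. For a unit vector $y$, an extra row $r$ satisfies $|\langle r,y\rangle|\ge1/(2\sqrt n)$ with probability at least $1/2$. So with probability $1-n^{4j_0}2^{-f}$, there is such a row for each $y$ in an $n^{-3}$-net of the unit sphere of $E$. This handles the unit vectors within distance $n^{-3}$ of $E$, and the original rows handle the others.

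A union bound over the states completes the proof.
\end{proof}

All quantities below are $n^{O(1)}$, so the non-regular $\omega$ contribute $o(1)$ to every expectation. From now on we argue with regular $\omega$.

Let $\Lambda(z)\subset\Z^{C_z}$ be the integer kernel of the hidden rows. Its rank is $O(M_2)$. Each $x\in\Z^{C_z}$ defines a functional $[x]\in\Lambda(z)^*$. By regularity, the marks generate $\Lambda(z)^*$. Thus $\Rel(z)$ is a presentation of this group, and we record $[x]$ by a canonical expression in terms of the marks.

By the transposed regularity, the hidden rows are a basis of a primitive lattice. So $\hgt(\Lambda(z))$ is the product of their singular values, which lie in $[n^{-7},2n]$. Let $\sigma=O(n\log n)$ be the logarithm of the product of the $n-m-j_0$ largest singular values of $N$. Each of these is at least $n^{-3}$. By interlacing,
\begin{equation}\label{eq:sigma}
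 \log\hgt(\Lambda(z))=\sigma+O(M_2\log n)\quad\text{for every state }z .
\end{equation}

Define $\Phi(z)=\E\,\K(\Rel(z)\mid\omega)$ and the increments
\begin{align*}
 \alpha(z)&=\Phi(p,p'+1,q,q')-\Phi(z),&\alpha'(z)&=\Phi(p,p',q-1,q')-\Phi(z),\\
 \beta(z)&=\Phi(p,p',q,q'+1)-\Phi(z),&\beta'(z)&=\Phi(p-1,p',q,q')-\Phi(z).
\end{align*}
The two moves in the first line keep $\Lambda(z)$ and add one mark $x$. The new space of relations is then equivalent to the pair $(\Rel(z),[x])$. By the chain rule, $\alpha(z)$ and $\alpha'(z)$ equal
\[
 \E\,\K([x]\mid\Rel(z),\omega)+O(\log n),
\]
where $x$ is row number $p'+1$ and the unit vector of column number $q$, respectively. Since the orderings are random, one may equally use any later row of $N$ and any hidden column. The increments $\beta,\beta'$ are the transposed versions of $\alpha,\alpha'$.

\begin{lemma}\label{lem:incr}
\begin{enumerate}[(a)]
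\item For every $x\in\{0,1\}^{C_z}$ we have $\K([x]\mid\Rel(z))\le\sigma+O(M_2\log n)$. In particular, the four increments lie between $-O(\log n)$ and $\sigma+O(M_2\log n)$.
\item If a state $\tilde z$ is obtained from $z$ by decreasing $p'$ and $q'$, then
\[
 \alpha(z)\le\alpha(\tilde z)+O(M_2\log n),\qquad\beta(z)\le\beta(\tilde z)+O(M_2\log n).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By the bound on singular values, $[x]$ is a real combination of the marks with coefficients at most $n^{12}$ in absolute value. The elements of $\Lambda(z)^*$ with this property can be listed from $\Rel(z)$, and they have norm at most $n^{14}$. Lemma \ref{lem:dual}(b) with $K=\{0\}$ and \eqref{eq:sigma} give (a).

For (b), note that $K=\Lambda(\tilde z)$ is cut out of $\Lambda(z)$ by coordinate functionals. By Lemma \ref{lem:dual}(a), every intermediate lattice has height at least $\hgt(K)$. By Lemma \ref{lem:dual}(b) and \eqref{eq:sigma}, only $n^{O(M_2)}$ elements of our list have a given restriction to $K$. The space $\Rel(z)$ determines $\Rel(\tilde z)$ and the restriction map. So a description of $[x]$ in the state $\tilde z$, together with $O(M_2\log n)$ further bits, describes $[x]$ in the state $z$. Take $x$ to be row number $p'+1$ and average.
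\end{proof}

\subsection{Growth}
For $0\le t\le M_2$, let $z_t$ be the random state obtained from
\[
 z^{\rm top}=(n-m-M,\ n-m,\ n-M,\ n)
\]
by subtracting from the four coordinates independent integers uniform in $[t+M_1,t+2M_1)$. Write $\Phi_t,\alpha_t,\alpha'_t,\beta_t,\beta'_t$ for the means at $z_t$.

Shifting $z_t$ by a vector of length $l$ changes its law by $O(l/M_1)$ in total variation. By Lemma \ref{lem:incr}(a), this changes the mean of any increment by at most
\begin{equation}\label{eq:shift}
 O\big((l/M_1)\,n\log n\big).
\end{equation}

\begin{lemma}\label{lem:growth}
There is $G\asymp\log^2n$ such that for all $t$,
\[
 \sigma-\alpha_t\le G(\alpha_t-\alpha'_t)+n^{0.91},\qquad
 \sigma-\beta_t\le G(\beta_t-\beta'_t)+n^{0.91}.
\]
\end{lemma}

\begin{proof}
By symmetry it suffices to prove the first inequality. Let $z=z_t$ and $g=\lceil2\log n\rceil$. Throughout this proof, $\K$ is conditioned on $\Rel(z)$ and $\omega$.

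Let $r_1,\dots,r_g$ be the rows $p'+1,\dots,p'+g$, and put $X_i=[r_i]$. Let $W$ be the set of the last $w$ hidden columns, and let $E_j$ be the functional given by the unit vector of column $j\in W$. Let $J\subset W$ be a uniformly random triple. Put
\[
 \mathcal F=\big((E_j)_{j\in J},X_1,\dots,X_g\big),\qquad
 \mathcal R=(E_j)_{j\in W\setminus J}.
\]

\emph{Step 1: near independence.} Set
\[
 \eta=\sum_{U\in\mathcal F}\K(U)-\K(\mathcal F\mid\mathcal R)+Cw,
\]
where $C$ is a large constant. Then $\eta\ge w$. Expand $\K(\mathcal F\mid\mathcal R)$ by the chain rule. Up to $O(\log n)$, the mean of each term is the mean of $\alpha$ or $\alpha'$ at a state shifted from $z_t$ by at most $w+g$. Hence \eqref{eq:shift} gives
\[
 \E\eta=O(n^{0.9}\log^2n).
\]

The definition of $\eta$ has two consequences. Conditioning a member of $\mathcal F$ on all the other members lowers its complexity by at most $\eta$. Conditioning an integer combination of members with bounded coefficients on $\mathcal R$ lowers its complexity by at most $\eta-Cw/2$.

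\emph{Step 2: changing entries of a row.} Let $d_i$ be $n$ minus the complexity of the full row $p'+i$ of $N$, given $\omega$ and all earlier rows. These quantities are at least $-O(1)$. By \eqref{eq:omega}, their sum over all rows of $N$ has mean at most $2n^{1.02}$. Since $p'$ is uniform over $M_1$ values, $\E d_i=O(n^{0.4})$.

For $y\in\{0,1\}^W$, let $r_i^y$ be $r_i$ with its entries on $W$ replaced by $y$. Put
\[
 \mathcal C_i=\{y:\K([r_i^y])\le\K(X_i)\}.
\]
This set contains the true entries. It can be enumerated from $\omega$, the earlier rows, the entries of the row outside $W$, and $O(\log n)$ further bits. Therefore
\[
 \log|\mathcal C_i|\ge w-d_i-O(\log n).
\]

In a family of disjoint triples, each triple on which $\mathcal C_i$ misses a pattern reduces the possible size of $\mathcal C_i$ by a factor $7/8$. Average over random maximal families of disjoint triples in $W$. We find that with probability $1-O(n^{-0.12}\log n)$, every $\mathcal C_i$ realizes all eight patterns on $J$. Call this event $\mathcal G$.

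Put $s_{ij}=1-2r_i(j)\in\{\pm1\}$. On $\mathcal G$, for every $J'\subset J$ there is $y\in\mathcal C_i$ that differs from $r_i$ on $J'$ and agrees with it on $J\setminus J'$. Given $\mathcal R$ and $O(w)$ bits, the changes outside $J$ can be undone. By Step 1,
\begin{equation}\label{eq:flip}
 \K\Big(X_i+\sum_{j\in J'}s_{ij}E_j\Big)\le\K(X_i)+\eta .
\end{equation}
For $J'=\{j\}$ the left side is at least $\K(E_j)-2\eta$. Hence all terms of
\[
 \kappa=\eta+\sum_{i\le g}\sum_{j\in J}\big(\K(X_i)-\K(E_j)+3\eta\big)
\]
are nonnegative on $\mathcal G$. Put $h=\K(X_1)$. Every member of $\mathcal F$ then has complexity $h+O(\kappa)$, with or without conditioning on the other members.

\emph{Step 3: sums of dilates.} We work on $\mathcal G$. Call a combination of members of $\mathcal F$ \emph{cheap} if its complexity is at most $h+O(\kappa)$. By \eqref{eq:R1}, a sum of two cheap combinations is cheap if some member cancels in it.

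Fix $i<g$, and choose distinct $j,j'\in J$ with $s_{ij}=s_{ij'}=s$. By \eqref{eq:flip}, the following are cheap:
\[
 X_i+sE_j,\qquad X_i+sE_{j'},\qquad X_i+sE_j+sE_{j'}.
\]
Cancelling $X_i$ shows that $E_j+E_{j'}$ is cheap. Cancelling $E_{j'}$ then shows that $X_i-sE_j$ is cheap. So both $X_i+E_j$ and $X_i-E_j$ are cheap.

With $s'=s_{i+1,j}$, the combination $X_{i+1}+s'E_j$ is cheap as well. By \eqref{eq:R2}, so is $X_i+s'E_j+X_{i+1}$. Adding $X_i-s'E_j$ shows that $2X_i+X_{i+1}$ is cheap.

Put $S_0=0$ and $S_i=2S_{i-1}+X_i$. Inequality \eqref{eq:R2} with $(U,V,T)=(4S_{i-1},2X_i,X_{i+1})$ gives $\K(S_{i+1})\le\K(S_i)+O(\kappa)$. Thus
\begin{equation}\label{eq:upper}
 \K(S_g)\le h+O(g\kappa).
\end{equation}
This use of binary expansions follows Bukh \cite{Bukh}.

\emph{Step 4: a lower bound for $\K(S_g)$.} We have $S_g=[x]$ for the integer vector
\[
 x=\sum_i2^{g-i}r_i\in[0,2^g)^{C_z}.
\]
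The vector $x$ determines the rows $r_i$ on $C_z$. So its complexity, given $\omega$ and the first $p'$ rows, is at least $g|C_z|-\sum d_i-O(M_2\log n)$.

The integer vectors with a given functional form a coset of the lattice generated by the hidden rows. Let $P$ be the parallelepiped spanned by these rows, plus a unit cube in their orthogonal complement. It has volume $\hgt(\Lambda(z))$ and lies in $[-2n,2n]^{C_z}$. Its translates by points of the coset have disjoint interiors. So the number of points of the coset in $[0,2^g)^{C_z}$ is at most
\[
 (2^g+4n)^{|C_z|}/\hgt(\Lambda(z))=O\big(2^{g|C_z|}/\hgt(\Lambda(z))\big).
\]
With \eqref{eq:sigma}, this gives $\K(S_g)\ge\sigma-\sum d_i-O(M_2\log n)$.

Comparing with \eqref{eq:upper}, we obtain on $\mathcal G$
\[
 \sigma-\K(X_1)\le C_1g\sum_{i,j}\big(\K(X_i)-\K(E_j)\big)+O(g^2\eta)+\sum_i d_i+O(M_2\log n),
\]
with an absolute constant $C_1$. By Lemma \ref{lem:incr}(a), both sides are $O(n\log^4n)$ even outside $\mathcal G$. Taking expectations proves the lemma with $G=3C_1g^2$.
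\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compl}]
The law of $z_{t-1}$ is that of $z_t+(1,1,1,1)$. By \eqref{eq:shift} and Lemma \ref{lem:growth},
\[
 \Phi_{t-1}-\Phi_t=\alpha_t+\beta_t-\alpha'_t-\beta'_t+O(n^{0.4})
 \ge\frac{2\sigma-\alpha_t-\beta_t-3n^{0.91}}{G}.
\]

The state $z_t=(p,p',q,q')$ is reached from $(p,p+2M_1,q,q+2M_1)$ by adding $M-O(M_1)$ marked rows and $M-O(M_1)$ marked columns. So Lemma \ref{lem:incr} gives
\[
 \Phi_t\ge M(\alpha_t+\beta_t)-O(M_1n\log n).
\]
Put $F_t=2M\sigma-\Phi_t-Mn^{0.97}$. The last two displays yield
\[
 F_{t-1}\le\Big(1-\frac1{GM}\Big)F_t .
\]
Since $F_{M_2}\le n^2$ and $M_2/(GM)\ge n^{0.03}$, we get $F_0\le1$.

Every value of $z_0$ is $O(M_1)$ moves away from $z^{\rm top}$. A further $M$ moves, each of which hides one row, lead to
\[
 z^*=(n-m,\ n-m,\ n-M,\ n).
\]
By Lemma \ref{lem:incr}(a), $\Phi(z^*)\ge M\sigma-2Mn^{0.97}$. Fix a regular $\omega$ with $\K(\Rel(z^*)\mid\omega)\ge\Phi(z^*)-1$. Let $\Lambda=\Lambda(z^*)$, and let $I$ be the set of marked columns of $z^*$ that are not extra.

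The space $\Rel(z^*)$ is determined by the values of its marks on a reduced basis of $\Lambda$. Apart from $(e_j)_{j\in I}$ there are $2f$ marks, and each of them takes $O(n\log n)$ bits. Together with \eqref{eq:sigma}, this proves the proposition.
\end{proof}

\section{Lattices of large height}\label{sec:large}

We keep the values of $f$ and $M$, and put
\[
 \mu=n^{0.4},\qquad\mu_0=n^{0.38},\qquad b=n^\e,\qquad H_1=D^{(1-10\e)/b}.
\]
We say that a subspace $U$ is \emph{spread} on a set $S$ of coordinates if its projection $U_S$ onto $\R^S$ satisfies $\rho(U_S)\le2^{-\mu_0}$.

\begin{proposition}\label{prop:large}
Let $0\le a\le n^{\e/2}$, $0\le j\le b$, $1\le l\le 2b$ and $1\le H\le D$. Let $A$ be a random $(n-a)\times n$ matrix. Consider the event that both of the following hold.
\begin{enumerate}[(i)]
\item The left kernel of $A$ has dimension at most $b$, and each of its subspaces of dimension $j+1$ is spread on the last $\mu$ rows.
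\item The integer kernel of $A$ contains a lattice $K$ of height at most $H$ with at least $l$ successive minima not smaller than $H_1$. Moreover, no lattice between $K$ and the integer kernel has smaller height than $K$.
\end{enumerate}
The probability of this event is at most
\[
 2^nH^{a+j}D^{-(1-11\e)l}+2^{-n^{1+\e/3}}.
\]
\end{proposition}

For a $\mu\times b$ matrix $Y$ with entries in $\{0,\pm1\}$, let $\Lambda(A,Y)$ be the lattice of all $v\in\Z^n$ such that the last $\mu$ coordinates of $Av$ form a vector in the column space of $Y$, and the other coordinates vanish. Put $q=\lceil\sqrt b\rceil$. We first show that these lattices have few short vectors.

\begin{lemma}\label{lem:round}
With probability at least $1-2^{-2n^{1+\e/3}}$,
\begin{enumerate}
\item[(iii)] every lattice $\Lambda(A,Y)$ has fewer than $q$ successive minima below $H_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
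If (iii) fails, some $\Lambda(A,Y)$ contains a primitive lattice of rank $q$ and height at most $H_1^q$. Put $s=n^{1-\e}$. While this lattice has an $s$-sparse vector, intersect it with a coordinate hyperplane that does not contain the vector. By Lemma \ref{lem:dual}(a), the height does not increase.

Suppose that this happens at least $\e q$ times. Then a set of at most $qs$ columns, restricted to the first $n-a-\mu$ rows, has nullity at least $\e q$. By Lemma \ref{lem:Odl}, this has probability at most $2^{o(n)}2^{-\e qn/2}$.

Otherwise we obtain a primitive lattice $K$ of rank at least $(1-\e)q$ and height at most $H_1^q$, with no $s$-sparse vector. For fixed $K$ and $Y$,
\[
 \P(K\subset\Lambda(A,Y))\le\rho(K)^{n-a-b},
\]
because the values of $\rank Y$ suitable rows on $K$ prescribe those of all the other rows. Sum over $Y$ and $K$, using both assertions of Proposition \ref{prop:small}. The probability of this case is at most
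\[
 2^{o(n)}H_1^{q(a+b)}D^{-(1-7\e)(1-\e)q}\le D^{-\e q}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:large}]
We may round $H$ up to a power of two. Let $\mathcal A$ be the set of matrices satisfying (i)--(iii). It can be listed from $O(\log n)$ bits. Set
\[
 \Xi=H^{a+j}D^{-(1-11\e)l}.
\]
In view of Lemma \ref{lem:round}, it suffices to prove that every $A\in\mathcal A$ of deficiency $\Delta\le n^{1.01}$ satisfies
\begin{equation}\label{eq:goal}
 \Delta\ge-\log\Xi-o(n).
\end{equation}

Fix such a matrix. Delete its last $\mu$ rows and apply Proposition \ref{prop:compl} to the rest. We obtain a set $I$ and a lattice $\Lambda$ of rank $d\le2f$ and height $V\le n^n$. Fix a reduced basis of $\Lambda$. Split $I$ into $L=\lfloor M/b\rfloor$ sets $J_1,\dots,J_L$ of size $b$ and a remainder. Let \emph{block} $i$ consist of the entries in the last $\mu$ rows and the columns $J_i$.

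\emph{Step 1: many modifications of $A$.} Let $\mathcal B_i$ be the set of matrices in $\mathcal A$ that agree with $A$ outside the blocks $1,\dots,i$. Describing $A$ by $I$, its entries outside these blocks and its position in $\mathcal B_i$ shows that
\begin{equation}\label{eq:many}
 |\mathcal B_i|\ge2^{i\mu b-\Delta-O(M\log n)}.
\end{equation}

For $B\in\mathcal B_i$, let $Y$ be block $i$ of $B-A$. Call $B$ \emph{useful} if $\rank Y=b$ and the left null vectors of $B$ that are orthogonal to the columns $J_i$ of $A$ form a space of dimension at most $j$. Call $i$ \emph{good} if at least half of $\mathcal B_i$ is useful. We claim that at least $L/2$ indices are good.

The set $\mathcal B_i$ does not depend on the blocks $1,\dots,i$ of $A$. Fix $B\in\mathcal B_i$, replace block $i$ of $A$ by a random block, and expose its columns one at a time. As long as the space above has dimension greater than $j$, the next column lowers the dimension, except with probability $2^{-\mu_0}$. This follows from (i). Using Lemma \ref{lem:Odl} for the rank of $Y$, we see that $B$ fails to be useful with probability at most $b2^{-\mu_0}+b2^{b-\mu}$.

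By Markov's inequality, if $i$ is not good, then block $i$ of $A$ has complexity at most $\mu b-\mu_0/2$, given $I$ and the entries outside the blocks $1,\dots,i$. Describe the blocks of $A$ in the order $L,\dots,1$. It follows that at most $O(n^{1.01}/\mu_0)=o(L)$ indices are not good, which proves the claim.

Let $B$ be useful, with left nullity $u$. Its kernel has dimension $a+u$. A left null vector of $B$ is orthogonal to the columns $J_i$ of $A$ exactly when it is orthogonal to the columns of $Y$, padded with zeros. So the span of these padded columns meets the column space of $B$ in dimension at most $b-(u-j)$. Hence
\begin{equation}\label{eq:rk}
 \rank\Lambda(B,Y)\le b+a+j .
\end{equation}

\emph{Step 2: the equations satisfied by the functionals.} Let $\mathcal W_0$ consist of the following data:
\begin{itemize}
\item the Gram matrix of the reduced basis of $\Lambda$;
\item the functionals on $\Lambda$ given by the last $\mu$ rows of $A$ and by the $f$ appended coordinates;
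\item all blocks of $A$.
\end{itemize}
Since the basis is reduced, $\K(\mathcal W_0)=O(fn\log n)$. Let $\mathcal W_i$ consist of $\mathcal W_{i-1}$ and the functionals $e_\nu$, $\nu\in J_i$.

Let $Z$ be any filling of the blocks $1,\dots,i$. Let $B$ be the resulting matrix, and let $Y$ be block $i$ of $B-A$. We identify $\Z^n$ with the vectors whose appended coordinates vanish. For $v\in\Lambda\cap\Z^n$, the last $\mu$ coordinates of $Bv$ equal
\[
 T_Z(v)+Y\,(e_\nu(v))_{\nu\in J_i},
\]
where the linear map $T_Z$ is determined by $Z$ and $\mathcal W_{i-1}$. The second term lies in the column space of $Y$. Therefore $\Lambda(B,Y)$, as a sublattice of $\Lambda$, is determined by $Z$ and $\mathcal W_{i-1}$ alone. Denote it by $\Lambda_Z$.

Say that a tuple $\xi=(\xi_\nu)_{\nu\in J_i}$ of elements of $\Lambda^*$ of norm at most $1$ \emph{fits} $Z$ if the following three conditions hold.
\begin{itemize}
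\item The matrix $Y$ has rank $b$. The lattice $\Lambda_Z$ has rank at most $b+a+j$ and fewer than $q$ minima below $H_1$.
\item There is a primitive $K\subset\Lambda_Z$ of height at most $H$, with at least $l$ minima not smaller than $H_1$, such that every lattice between $K$ and $\Lambda$ has height at least $n^{-d}\hgt(K)$.
\item For this $K$, we have $T_Z(v)+Y(\xi_\nu(v))_{\nu\in J_i}=0$ for all $v\in K$.
\end{itemize}
This relation is decidable from $\mathcal W_{i-1}$.

The true tuple $(e_\nu)_{\nu\in J_i}$ fits the filling of every useful $B$. This follows from \eqref{eq:rk} and from (ii) and (iii) for $B$. To check the bound on intermediate lattices, intersect such a lattice with the integer kernel of $B$ and apply Lemma \ref{lem:dual}(a).

\emph{Step 3: counting the tuples that fit.} We sum over the possible kernels $K$, as in Katznelson's count of singular integer matrices \cite{Kat}. Fix $Z$ satisfying the first condition. Since $Y$ is injective, the choice of $K$ prescribes the restriction of every $\xi_\nu$ to $K$. By Lemma \ref{lem:dual}(b), the number of tuples that fit $Z$ is at most
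\[
 n^{O(db)}\,V^b\sum_K\hgt(K)^{-b}.
\]

Put $r=b+a+j$. By \eqref{eq:Henk}, for $x\ge1$ the lattice $\Lambda_Z$ has at most $10^rx^r$ vectors of length at most $x$. For $x\ge H_1$ this improves to
\[
 10^rx^q(x/H_1)^{r-q}\le10^rx^rD^{-(1-11\e)}.
\]
A lattice $K$ of rank $k\le r$ is determined by vectors $v_1,\dots,v_k$ attaining its minima. They satisfy $\prod|v_i|\le k^k\hgt(K)\le k^kH$, and at least $l$ of them have length at least $H_1$. Summing over $k$ and over dyadic ranges of the lengths gives
\[
 \sum_K\hgt(K)^{-b}\le n^{O(b^2)}\,\Xi .
\]
Thus at most $2^{o(n)}V^b\,\Xi$ tuples fit any given $Z$.

\emph{Step 4: conclusion.} Let $i$ be good. By \eqref{eq:many}, the true tuple fits a proportion at least $2^{-\Delta-o(n)}$ of all fillings. By Step 3, at most $2^{\Delta+o(n)}V^b\,\Xi$ tuples have this property. Hence
\[
 \K\big((e_\nu)_{\nu\in J_i}\mid\mathcal W_{i-1}\big)\le b\log V+\Delta+\log\Xi+o(n).
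\]
Every other $e_\nu$ has complexity at most $\log V+O(d)$ given $\mathcal W_0$, by Lemma \ref{lem:dual}(b). Let $L'\ge L/2$ be the number of good indices. Adding these bounds and comparing with Proposition \ref{prop:compl}, we find
\[
 -Mn^{0.98}\le O(fn\log n)+L'\big(\Delta+\log\Xi+o(n)\big).
\]
Now $fn\log n=o(Mn^{0.98})$ and $Mn^{0.98}/L'=O(bn^{0.98})=o(n)$. This proves \eqref{eq:goal}.
\end{proof}

The next lemma provides condition (i) whenever Section \ref{sec:small} does not apply.

\begin{lemma}\label{lem:spread}
Let $A$ be an $n\times n$ matrix with entries in $\{0,1\}$ whose left kernel $U$ has dimension at most $b$, and let $r\ge1$. Then one of the following holds.
\begin{enumerate}[(a)]
\item $U$ contains a lattice $K\subset\Z^n$ of rank at least $r$ with $\log\hgt(K)\le n^{1-\e/3}$.
\item There is a set $S$ of $\mu$ rows on which every $r$-dimensional subspace of $U$ is spread.
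\end{enumerate}
\end{lemma}

\begin{proof}
Let $U'\subset U$ be a subspace, and let $P\subset[n]$ have at most $\mu_0$ elements. Say that $(U',P)$ \emph{covers} an index $i$ if, on $U'$, coordinate $i$ is a combination of the coordinates in $P$ with coefficients $0,\pm1$.

Suppose that $U'$ is not spread on $S$. Take a maximal $P\subset S$ whose coordinate functionals have distinct subset sums on $U'$. Then $|P|<\mu_0$, and $(U',P)$ covers $S$. Enlarge $U'$ to the subspace of $U$ defined by these covering equations. At most $b$ of the equations suffice to define it. So the resulting pair belongs to a family that does not depend on $S$ and has at most $\exp(2n^{0.39})$ members.

Suppose that every pair in this family with $\dim U'\ge r$ leaves more than $n^{0.992}$ indices uncovered. Then a random $S$ contains an uncovered index for each such pair with positive probability, and (b) holds.

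Otherwise some $U'$ of dimension at least $r$ lies in the column space of a matrix $W$ with entries $0,\pm1$ and $d\le2n^{0.992}$ independent columns. The image under $W$ of the integer kernel of $A^\top W$ lies in $U$, has rank at least $r$, and has height $n^{O(d)}$. This gives (a).
\end{proof}

\section{Rank of a random matrix}\label{sec:rank}

\begin{proof}[Proof of Theorem \ref{thm:k}]
We may assume that $\delta<1/2$ is rational. Take $\e=\delta/100$ and $c=\e/5$. By \eqref{eq:Rud}, coranks above $n^{\e/4}$ contribute at most $\exp(-c'n^{1+\e/4})$, which is negligible. So consider a corank exactly equal to $k'$, where $k\le k'\le n^{\e/4}$, and put $r=\lceil k'/3\rceil$.

Suppose first that one of the two kernels contains a primitive lattice of rank at least $r$ whose height has logarithm at most $n^{1-\e/3}$. This lattice has no $s$-sparse vector. By Proposition \ref{prop:small}, the probability of this case is at most
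\[
 2k'\big(n^{3\e}/\sqrt s\big)^{rn}\le2k's^{-(1/2-12\e)rn}.
\]

Otherwise, Lemma \ref{lem:spread} provides a set $S$. There are at most $n^\mu$ choices for it, and we move its rows to the end. Condition (i) of Proposition \ref{prop:large} then holds with $a=0$ and $j=r-1$.

Let $K$ be the whole integer kernel. It has fewer than $r$ minima below $H_1$, because $r\log H_1\le n^{1-\e/3}$. So (ii) holds with $H=D$ and $l=k'-r+1\ge2r-1$. The probability of this case is at most
\[
 n^\mu\Big(2^nD^{\,r-1-(1-11\e)(2r-1)}+2^{-n^{1+\e/3}}\Big)\le D^{-(1-23\e)r}.
\]
Since $D\ge s^{n/2}$, summing over $k'$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
For $s\ge n^{1/4}$, the upper bound is a case of Theorem \ref{thm:k}. For smaller $s$, the event $\EE(1,s)\setminus\EE(1,n^{1/4})$ forces a left or right null vector in $\mathcal V_{n^{1/4}}$ with more than $s$ nonzero coordinates. By Erd\H os's inequality \cite{Erd}, a random row is orthogonal to such a vector with probability at most $s^{-1/2}$. By \eqref{eq:Vs}, this event has probability at most $2^{o(n)}s^{-n/2}$.

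For the lower bound, let $v$ have $s$ coordinates equal to $1$, $s$ equal to $-1$, and the rest zero. Then $\P(Av=0)\ge(2\sqrt s)^{-n}$. Condition on this event. The rows remain independent.

Let $y$ be $s$-sparse. We claim that a row $x$ satisfies $\langle x,y\rangle\ne0$ with probability at least $1/4$. This is clear if $\supp y\not\subset\supp v$. Otherwise take $i\in\supp y$ and $i'\in\supp v\setminus\supp y$. With probability at least $1/2$, flipping both $x_i$ and $x_{i'}$ preserves $\langle x,v\rangle=0$. This flip changes $\langle x,y\rangle$, which proves the claim.

Hence any given $s$ columns are dependent with probability at most $e^{-cn}$. The same holds for any given $s$ rows, by Lemma \ref{lem:Odl} applied to the columns outside $\supp v$. If $c_0$ is small, a union bound shows that $\EE(1,s)$ has conditional probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Siegel}]
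The integer kernel has rank at least $k$ and height at most $D$. So it contains a nonzero vector of length at most $nD^{1/k}=D^{(1+o(1))/k}$.

For the lower bound, fix $\e$ and put $H=D^{(1-12\e)/k}$. With probability $1-o(1)$, the rows of $B$ are independent \cite{Kom}, and by Lemma \ref{lem:Odl} there is no $n^{1-\e}$-sparse null vector. Assume that both hold. If $\log x\le n^{1-\e/3}$, Proposition \ref{prop:small} bounds the probability of a nonzero integer null vector of length at most $x$ by
\begin{equation}\label{eq:short}
 (n^3x)^kD^{-(1-8\e)}.
\end{equation}
For $k\ge n^{\e/2}$ we may take $x=H$, and \eqref{eq:short} tends to zero.

Let $k<n^{\e/2}$. By \eqref{eq:short}, with probability $1-o(1)$ all nonzero integer null vectors are longer than $H_1$. Suppose that one of them has length at most $H$. Let $K$ be a nonzero sublattice of the integer kernel with the smallest height. Conditions (i) and (ii) of Proposition \ref{prop:large} hold with $a=k$, $j=0$ and $l=1$. The probability of this is at most $2^nD^{-\e}+o(1)=o(1)$. Since $\e$ is arbitrary, the theorem follows.
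\end{proof}

It remains to derive the two applications.

\begin{proof}[Proof of Corollary \ref{cor:FL}]
If $n\ge(1+\eta)2^km$, then with probability $1-o(1)$ at least $m$ columns vanish in the first $k$ rows. This proves the first inequality.

For the second, let $k\ge1$ be the least integer with $n<(1-\eta)2^km$, and put $s=m^{1/3}$. We take $c$ small, and note that $k=O(m^c)$. By Lemma \ref{lem:Odl}, with probability $1-o(1)$ every $s$ columns stay independent after the deletion of any $k$ rows. Assume this, and suppose that $\rank(A|_S)\le m-k$.

While the current submatrix has a left null vector in $\mathcal V_s\subset\R^m$, delete a row in its support. Stop after at most $k$ deletions, and let $j$ be their number. By \eqref{eq:Vs}, there are $2^{o(m)}$ possible lists of deleted rows and null vectors.

If $j=k$, the $k$ null vectors are independent. A column is orthogonal to all of them with probability at most $2^{-k}$, and yet at least $m$ of the $n$ columns are. By Chernoff's inequality, this case has probability at most $2^{o(m)}e^{-c'\eta^2m}$.

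If $j<k$, the deleted rows of $A|_S$ are determined by the list and the other rows. They take these values with probability at most $2^{-jm}$. Delete also $j$ columns without lowering the rank. What remains is a square matrix of order $m-j$ and corank at least $k-j$, with no $s$-sparse null vector on either side. By Theorem \ref{thm:k} with $\delta=0.01$, this has probability at most $m^{-(k-j)m/20}$. There are at most $(e2^k)^m$ sets $S$, so the total probability is at most
\[
 \sum_{j<k}2^{o(m)}\big(e2^{k-j}m^{-(k-j)/20}\big)^m=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:res}]
At most $n/2$ changes make the first two rows equal or opposite. For the lower bound, fix $\delta\in(0,1/2)$ and put $s=n/\log^2n$.

Multiply the rows and columns of a random sign matrix by signs so that its first row and column consist of ones. Its other entries are then $1-2a_{ij}$, where $A=(a_{ij})$ is a random $\{0,1\}$ matrix of order $n-1$ with the same corank. A null vector $v$ of $A$ gives the null vector $(-\sum v_i,v)$ of the normalized sign matrix, and likewise on the left. By Theorem \ref{thm:one}, the singular sign matrices with no $s$-sparse null vector on either side make up a proportion at most $n^{-(1/2-\delta/2)n}$ of all sign matrices. A Hamming ball of radius $(1/2-\delta)n$ contains at most $C^nn^{(1/2-\delta)n}$ matrices. So a random sign matrix lies within this distance of such a matrix with probability $o(1)$.

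Suppose instead that at most $(1/2-\delta)n$ changes create an $s$-sparse null vector, say on the right. The unchanged rows, of which there are at least $(1/2+\delta)n$, then have a common $s$-sparse null vector. One with minimal support is determined by this support and by at most $s$ of these rows. There are $n^{O(s)}=e^{o(n)}$ such choices. Given one of them, the other rows are orthogonal to the vector independently, each with probability at most $1/2$. By Hoeffding's inequality, the probability of this case is at most $e^{-\delta^2n+o(n)}$.
\end{proof}

\end{document}
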